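\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Computational Limits of Sparse Precision Matrix Estimation When the Pattern Is Known up to Relabelling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Estimation of a $p\times p$ precision matrix from $n\le p$ Gaussian observations is considered when the sizes of its entries are bounded by a known pattern $A$, up to an unknown relabelling of the variables. The thresholded CLIME estimator, which does not use $A$, has spectral norm error of order at most $\lambda_n+\|A\wedge\lambda_n\|_2$, where $\lambda_n=\sqrt{\log p/n}$. Two matching lower bounds are established. Under planted clique hypotheses, no polynomial time estimator improves on this rate when the pattern is localized on a moderate number of variables, whatever its shape. The bound is sharp up to a factor $\log p$ under one hypothesis and up to a constant under a stronger one. Without any hypothesis or localization, the rate is a lower bound, up to logarithmic factors, for all polynomial estimators of polylogarithmic degree. Estimators with unlimited computation can do polynomially better. The main tool is a procedure that simulates a sample from a Gaussian graphical model given only a noisy copy of its precision matrix.
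\end{abstract}

\noindent{\bf Keywords:} bandable matrix, CLIME, computational lower bound, Gaussian graphical model, low degree polynomial, planted clique, spectral norm.

\section{Introduction}

A precision matrix can be estimated from fewer observations than variables only if it has some structure. In many applications the kind of structure is known, but the place of each variable in it is not. The variables may interact along a line in an unknown order, or in a plane at unknown locations, or within groups whose members have not been identified. It is natural to ask how much such knowledge is worth to a procedure that must run in a reasonable time.

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors and let $\Omega=\Sigma^{-1}$. Two situations are well understood under the spectral norm. If each row of $\Omega$ has at most $d$ nonzero entries and bounded $\ell_1$ norm, the CLIME estimator of Cai, Liu and Luo (2011) converges at the rate $d\sqrt{\log p/n}$. Cai, Liu and Zhou (2016) showed that this is the minimax rate. If those entries lie in a known band, Hu and Negahban (2017) obtained the much faster rate $\sqrt{(d+\log p)/n}$. Known orderings and known graphs are also exploited by Cai, Zhang and Zhou (2010), Bien (2019) and Liu and Ren (2020). See Cai, Ren and Zhou (2016) for a survey.

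The intermediate situation is implicit in Theorem 3 of Cai, Liu and Luo (2011). That theorem gives the rate $(\log p/n)^{\alpha/(2\alpha+2)}$ for CLIME on bandable matrices with decay exponent $\alpha$. This is slower than the minimax rate for a known ordering, but CLIME never looks at the ordering. One might hope to do better by learning it, as Wagaman and Levina (2009) proposed for covariance matrices. Chandrasekaran and Jordan (2013) compared convex relaxations for a stylized version of that problem.

A related literature proves computational lower bounds. Reductions from planted clique to covariance problems have centered on a rank one perturbation of the identity; see Berthet and Rigollet (2013), Gao, Ma and Zhou (2017) and Brennan and Bresler (2020). Such a perturbation fills a dense block, which a general sparsity pattern need not contain. Lu et al.\ (2018) studied tests of graph structure in a statistical query model. Yu, Zadik and Zhang (2024) studied low degree tests for an arbitrary subgraph planted in a random graph.

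In this paper we identify one quantity that governs efficient estimation for general patterns. Suppose that, after some relabelling, the off-diagonal entries of $\Omega$ are bounded in magnitude by those of a known matrix $A$. Put
\begin{equation}\label{rho}
\lambda_n=\sqrt{\log p/n},\qquad \rho(A)=\|A\wedge\lambda_n\|_2,
\end{equation}
where the minimum is taken entrywise. It follows quickly from Cai, Liu and Luo (2011) that thresholded CLIME attains the rate $\lambda_n+\rho(A)$ for all $A$ at once. Our main results are two converses, which apply even to estimators that are told $A$. The first is conditional on a planted clique hypothesis. It covers all polynomial time estimators, and all patterns for which a constant fraction of $\rho(A)$ is carried by a moderate number of variables. The second is unconditional. It covers low degree polynomial estimators and the pattern of every matrix in the parameter space, including expanders on all $p$ variables.

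In these senses a single existing estimator is optimal for each pattern separately. The obstacle is computational. For a $d$-regular graph known up to relabelling, $\rho(A)=d\lambda_n$, while exhaustive search attains $\sqrt d\,\lambda_n\log n$. For bandable matrices, the rate in Theorem 3 of Cai, Liu and Luo (2011) turns out to be the limit for efficient estimators that are not given the ordering.

The first converse rests on a simulation result of independent interest. From $\Omega$ observed with Gaussian noise of order $n^{-1/2}$ in each entry, we generate $n$ observations whose joint law is close in total variation to that of a sample from $N_p(0,\Omega^{-1})$. There is no condition on the rank or on the signs of $\Omega-I$.

Section 2 gives the notation and the simulation procedure. Section 3 treats polynomial time estimators and compares them with unrestricted ones. Section 4 gives the unconditional bound. Section 5 discusses related work and open questions, and Section 6 contains the proofs.

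\section{Simulation from a Noisy Precision Matrix}

For a matrix $A=(a_{ij})$, let $|A|_\infty=\max_{ij}|a_{ij}|$ and $\|A\|_{L_1}=\max_j\sum_i|a_{ij}|$. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$. We write $\langle A,B\rangle=\tr A^TB$, and $A\circ B$ for the entrywise product. The relation $A\le B$ is entrywise. The indicator vector of a set $J$ is $1_J$, and $\Sigma_n=n^{-1}\sum_sX_sX_s^T$. Throughout, $3\le n\le p$ and $\log p\le n$.

Let $F=(f_{ij})$ be an unknown symmetric matrix with $\|F\|_2\le 1/2$. Suppose that its $j$th column is supported in a known set $S_j$ with $|S_j|\le n$, where $i\in S_j$ if and only if $j\in S_i$. Fix an integer $T\ge2$. For each unordered pair with $i\in S_j$ we observe, independently,
\begin{equation}\label{noisy}
Y_{ij}\sim N(f_{ij},\sigma^2),\qquad \sigma^2=\frac1{24Tn}.
\end{equation}
The aim is a sample of size $n$ with precision matrix $I-F$.

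If $F$ were known, we could run the autoregression $U_t=U_{t-1}F+G_t$ on $n\times p$ matrices, with standard Gaussian innovations $G_t$. Replacing $F$ by a fresh noisy copy adds an error that is Gaussian given $U_{t-1}$, and whose conditional covariance does not involve $F$. This error can therefore be counted as part of the innovation. The procedure has three steps.

\begin{enumerate}
\item For each observed pair draw independent standard normal variables $g_1,\dots,g_{2T}$, with average $\bar g$. The variables $Y_{ij}+\sqrt{2T}\sigma(g_l-\bar g)$ are independent $N(f_{ij},1/(12n))$. Use them as $Y^{(t)}_{ij}$ and $Y^{(t)}_{ji}$, $1\le t\le T$.
\item Put $U_0=0$. For $1\le t\le T$ and each $j$, let $V$ be the submatrix of $U_{t-1}$ with columns in $S_j$. Stop and report failure if $\|V\|_2^2>12n$. Otherwise let the $j$th column of $U_t$ be
\begin{equation}\label{step}
V\,\big(Y^{(t)}_{ij}\big)_{i\in S_j}+\zeta,\qquad \zeta\sim N_n\Big(0,\;I-\frac{VV^T}{12n}\Big),
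\end{equation}
where $\zeta$ is drawn with fresh randomness.
\item Return the $n$ rows of $(U_T+U_{T-1})/\sqrt2$.
\end{enumerate}

\begin{theorem}\label{sim}
For every $F$ as above, the total variation distance between the law of the output and that of $n$ independent $N_p(0,(I-F)^{-1})$ vectors is at most
\[
\sqrt{np}\,\|F\|_2^{2T-2}+Tp\,e^{-n/2}.
\]
\end{theorem}

When $p$ is polynomial in $n$, a number of steps of order $\log n$ makes this bound tend to zero. A bounded number suffices if $\|F\|_2\le n^{-\delta}$ for a fixed $\delta>0$. When $p=n$, no knowledge of the support is needed.

\section{Rates of Convergence in Polynomial Time}

Fix $M\ge2$ and let
\[
\cU=\{\Omega=\Omega^T:\ \lambda_{\min}(\Omega)\ge1/M,\ \|\Omega\|_{L_1}\le M\}.
\]
A \emph{pattern} is a symmetric $p\times p$ matrix with nonnegative entries and zero diagonal. Its parameter space is
\[
\cU(A)=\{\Omega\in\cU:\ \text{for some permutation }\pi,\ |\omega_{ij}|\le a_{\pi(i)\pi(j)}\text{ for all }i\ne j\}.
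\]
Consider any restriction on the magnitudes of the off-diagonal entries that is preserved by relabelling the variables and by shrinking entries. The subset of $\cU$ that it defines is a union of spaces $\cU(A)$ with $\|A\|_{L_1}\le M$. Results for such a restriction follow from those below by taking the supremum over $A$. The positive constants $c$ and $C$ may depend on $M$, and on $\alpha$ and $\delta$ where these appear.

\subsection{The rate of thresholded CLIME}

CLIME with tuning parameter $\lambda$ minimizes $\sum_{ij}|\omega_{ij}|$ subject to $|\Sigma_n\Omega-I|_\infty\le\lambda$. Of the entries $(i,j)$ and $(j,i)$ of the solution, it retains the one closer to zero. Take $\lambda=C_0\lambda_n$ with $C_0=C_0(M)$ large. Let $\tilde\Omega$ be the result of setting to zero all entries smaller than $8M\lambda$ in magnitude. This is the estimator that Cai, Liu and Luo (2011, Section 4) use for model selection.

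\begin{theorem}\label{upper}
For every pattern $A$ and every $\Omega\in\cU(A)$, with probability at least $1-1/p$,
\[
\|\tilde\Omega-\Omega\|_2\le C\{\lambda_n+\rho(A)\}.
\]
\end{theorem}

No estimator avoids the term $\lambda_n$, as Fano's inequality for the matrices $I+c\lambda_ne_je_j^T$ shows. The question is whether the term $\rho(A)$ can be reduced.

\subsection{Lower bounds for polynomial time estimators}

Let $G(N,q)$ be the random graph on $N$ vertices with edge probability $q$. The planted clique problem is to test $G(N,q)$ against the same graph with a clique added on $k$ random vertices. In the \emph{partite} version the vertices are divided into $k$ known parts of equal size, and the clique has one uniformly chosen vertex in each part. We call a sequence of testing problems \emph{hard} if, for every sequence of randomized polynomial time tests, the sum of the two error probabilities has lower limit at least one. We use two hypotheses. In both, $N\to\infty$ and $k\le N^{1/2-\delta}$ for an arbitrary fixed $\delta>0$.

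\medskip
{\bf (H1). (Constant density)} The partite problem is hard for $q=1/2$.

\medskip
{\bf (H2). (Subpolynomial density)} The partite problem is hard whenever $q\le1/2$ and $\log(1/q)=o(\log N)$.

\medskip
Hypothesis (H1) follows from the partite planted clique conjecture of Brennan and Bresler (2020), read for tests with advice. Hypothesis (H2) is stronger. Its range is the one in which the largest clique of $G(N,q)$ has unbounded size, so that exhaustive search takes superpolynomial time. Advice of polynomial size is allowed because the patterns below are arbitrary and must be supplied to the test. As in Brennan, Bresler and Huleihel (2018), algorithms may compute with real numbers and draw Gaussian variables. Ma and Wu (2015) discuss discretization.

For $0<\delta<1$, let $\rho_\delta(A)$ be the maximum of $\|B\|_2$ over the patterns $B\le A\wedge\lambda_n$ that have $k$ nonzero rows, each with at most $d$ nonzero entries, for some $k$ and $d$ satisfying
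\begin{equation}\label{local}
k^2\le p\,n^{-\delta},\qquad kd\le n^{1-\delta}.
\end{equation}

\begin{theorem}\label{pc}
Fix $0<\delta<1$ and let $n\le p\le n^{1/\delta}$. Let $A=A_n$ be any sequence of patterns, and let $\hat\Omega$ be any sequence of polynomial time estimators, which may depend on $A$.

(i). Under (H1),
\[
\liminf_{n\to\infty}\ \sup_{\Omega\in\cU(A)}\pr\Big(\|\hat\Omega-\Omega\|_2\ge\frac{c\,\rho_\delta(A)}{\log p}\Big)\ge\frac12 .
\]

(ii). Under (H2), for every sequence $\epsilon_n\to0$,
\[
\liminf_{n\to\infty}\ \sup_{\Omega\in\cU(A)}\pr\big(\|\hat\Omega-\Omega\|_2\ge\epsilon_n\,\rho_\delta(A)\big)\ge\frac12 .
\]
\end{theorem}

Thus, under (H2), $\lambda_n+\rho(A)$ is the exact polynomial time minimax rate whenever $\rho_\delta(A)\ge c\rho(A)$.

\medskip\noindent
{\bf Remark:} Condition (\ref{local}) holds for every $B$ on at most $n^{(1-\delta)/2}$ variables. Suppose that the variables can be partitioned at random into sets of at most this size, in such a way that each edge of $A$ lies within a set with probability at least $c$. Then $\rho_\delta(A)\ge c\rho(A)$. To see this, delete from $A\wedge\lambda_n$ the edges between different sets, and average the quadratic form of the result at a nonnegative leading eigenvector of $A\wedge\lambda_n$. Randomly shifted grids give such partitions for band graphs and for box neighborhoods in a lattice of fixed dimension, with degree up to $n^{1/2-\delta}$. Condition (\ref{local}) also admits patterns with no dense block, such as any $d$-regular graph on at most $n^{1-\delta}/d$ vertices when $p\ge n^2$.

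\medskip
For ordered variables, consider the class of Cai, Liu and Luo (2011),
\[
\cU_o(\alpha)=\Big\{\Omega\in\cU:\ \max_j\sum_{i:|i-j|\ge l}|\omega_{ij}|\le M(l+1)^{-\alpha}\text{ for all }l\ge0\Big\},\qquad\alpha>0,
\]
and let $\cU_o^*(\alpha)$ consist of all relabellings of its members.

\begin{corollary}\label{band}
Both parts of Theorem \ref{pc} hold with $\cU(A)$ replaced by $\cU_o^*(\alpha)$ and $\rho_\delta(A)$ replaced by $(\log p/n)^{\alpha/(2\alpha+2)}$. Here it suffices to assume (H1) or (H2) for the ordinary planted clique problem. For estimators that commute with relabelling of the variables, the same bounds hold over $\cU_o(\alpha)$.
\end{corollary}

This is the rate in Theorem 3 of Cai, Liu and Luo (2011), including the logarithm under (H2). Up to logarithmic factors, this special case could also be obtained from the reductions to sparse principal components cited above, because a bandable matrix can contain a dense block.

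\subsection{Comparison with unrestricted estimators}

The next result shows that the preceding bounds are not caused by a lack of information.

\begin{theorem}\label{stat}
(i). Suppose that each row of $A$ has at most $d\ge1$ nonzero entries and that $d\lambda_n\le1$. There is an estimator such that, for every $\Omega\in\cU(A)$, with probability at least $1-1/p$,
\[
\|\hat\Omega-\Omega\|_2\le C\sqrt d\,\lambda_n\log n .
\]

(ii). There is an estimator such that, for every $\Omega\in\cU_o^*(\alpha)$, with probability at least $1-1/p$,
\[
\|\hat\Omega-\Omega\|_2\le C(\log p/n)^{\alpha/(2\alpha+1)}.
\]
\end{theorem}

If $A$ is $M$ times the adjacency matrix of a $d$-regular graph, then $\rho(A)=d\lambda_n$. This is the rate that CLIME attains when only the degree is known. Knowing the whole graph up to relabelling lets an unrestricted estimator gain a factor of nearly $\sqrt d$.

\section{Arbitrary Patterns and Polynomial Estimators}

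Theorem \ref{pc} is not sharp for a pattern such as a random regular graph on all $p$ variables, whose small subgraphs have small spectral radius. To cover every pattern we use the low degree framework of Schramm and Wein (2022), in which polynomials of polylogarithmic degree serve as a model of efficient computation.

Let $A$ be a pattern with $\|A\wedge\lambda_n\|_{L_1}\le M$. This holds for the matrix of off-diagonal magnitudes of every member of $\cU$. For $0<\theta\le1$ put
\begin{equation}\label{prior}
B=\frac{\theta}{2M\sqrt{\log p}}\,(A\wedge\lambda_n),\qquad
\Delta_{uv}=\gamma_u\gamma_vB_{\pi(u)\pi(v)},\qquad \Omega=I-\Delta,
\end{equation}
where $\pi$ is a uniform permutation and the $\gamma_u$ are independent uniform signs. Then $\Omega\in\cU(A)$, and $\|\Delta\|_2=\|B\|_2$ is not random.

\begin{theorem}\label{ld}
There is an absolute constant $C_*$ such that the following holds for every such $A$ and every integer $D\ge2$.

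(i). Suppose that $p\ge2D+4$ and $\theta\le D^{-C_*}$. Let $\Omega$ be drawn as in (\ref{prior}). Every $p\times p$ matrix $W$ whose entries are polynomials of degree at most $D$ in the sample satisfies
\[
\ep\langle W,\Delta\rangle\le D^{C_*}\theta\,\|\Delta\|_2\,\big(\ep\|W\|_F^2\big)^{1/2}.
\]

(ii). Let $\ell$ be the smallest odd integer with $\ell\ge\log p$, and suppose that $p\ge2D\ell+4$. Every estimator whose entries are polynomials of degree at most $D$ in the sample satisfies
\[
\sup_{\Omega\in\cU(A)}\big(\ep\|\hat\Omega-\Omega\|_2^{2\ell}\big)^{1/(2\ell)}\ge\frac{c\,\rho(A)}{(D\log p)^{C_*+2}} .
\]
\end{theorem}

To interpret (i), suppose that a symmetric estimator has error at most $\|\Delta\|_2/4$. A unit eigenvector $v$ for its smallest eigenvalue gives a matrix $W=vv^T$ with $\|W\|_F=1$ and $\langle W,\Delta\rangle\ge\|\Delta\|_2/2$. By (i), polynomials attain only a vanishing fraction of this value when $\theta=o(D^{-C_*})$.

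\section{Discussion}

The results distinguish knowing the shape of a pattern from knowing which variable sits where. The second kind of knowledge can be used efficiently, at least for bands (Hu and Negahban, 2017). The first kind can be nearly as informative, but in the two models of computation considered here it gives at most a polylogarithmic improvement on thresholded CLIME.

Several ingredients have precedents. Splitting a Gaussian observation and converting edges to Gaussian variables are standard steps in reductions (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018). Reducing the injected noise to allow for a noisy drift is used in stochastic gradient Langevin methods (Vollmer, Zygalakis and Teh, 2016). Averaging consecutive iterates corresponds to the scheme of Leimkuhler and Matthews (2013). The closest earlier reduction to a precision matrix that we know of is that of Brennan and Bresler (2020) for a negative rank one spike. It goes through a Gaussian approximation to Wishart matrices and needs a sample size larger than the cube of the active dimension. Theorem \ref{sim} allows that dimension to equal $n$ and the signal to be arbitrary. Cumulant bounds for random permutations were developed by F\'eray (2018) and applied to low degree estimation by Even, Giraud and Verzelen (2025). Lemma \ref{cum} below is a weighted bound of this kind, proved by a coupling.

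Three questions remain open. We do not know a reduction from planted clique that removes condition (\ref{local}), so for patterns that are not localized our sharp bound concerns polynomials only. We have kept $M$ fixed and have not determined the best dependence on it. Finally, for $p<n$ the inverse of the sample covariance matrix has error of order $\sqrt{p/n}$, which may be smaller than $\rho(A)$, and the efficient rate must then take a different form.

\section{Proof of Main Results}

\noindent{\bf Proof of Theorem \ref{sim}.}
The variables in step 1 are jointly Gaussian with mean $f_{ij}$. Their covariances are
\[
\sigma^2+2T\sigma^2\Big(I\{l=l'\}-\frac1{2T}\Big)=\frac{I\{l=l'\}}{12n}.
\]
So the $Y^{(t)}_{ij}$ are independent over $t$ and over ordered pairs.

Condition on $U_0,\dots,U_{t-1}$, and suppose that no failure occurs at time $t$. The first term of (\ref{step}) is Gaussian. Its mean is the $j$th column of $U_{t-1}F$ and its covariance is $VV^T/(12n)$. Adding $\zeta$ makes the covariance equal to $I$, and different columns are independent. Hence, until it fails, the procedure has the same transition law as the ideal chain $U_t=U_{t-1}F+G_t$. The two chains can be coupled to agree unless the ideal chain reaches a state that causes failure.

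The rows of the ideal $U_t$ are independent centered Gaussian vectors with covariance $\sum_{l<t}F^{2l}$, which has norm at most $4/3$. A standard Gaussian matrix with $n$ rows and at most $n$ columns has norm greater than $3\sqrt n$ with probability at most $e^{-n/2}$. Therefore $\pr(\|V\|_2^2>12n)\le e^{-n/2}$ for each $t$ and $j$, and the coupling fails with probability at most $Tp\,e^{-n/2}$.

For the ideal chain, $U_T+U_{T-1}=U_{T-1}(I+F)+G_T$. The output rows are independent, centered and Gaussian, with covariance
\[
\tfrac12\big\{(I+F)^2(I-F^{2T-2})(I-F^2)^{-1}+I\big\}=(I-F)^{-1}(I-K),
\]
where $K=\frac12(I+F)F^{2T-2}$. The eigenvalues $x_i$ of $K$ lie in $[0,\|F\|_2^{2T-2}]\subset[0,1/4]$. The Kullback--Leibler divergence from the target law is
\[
\frac n2\sum_i\{-x_i-\log(1-x_i)\}\le\frac{np}2\|F\|_2^{4T-4}.
\]
Pinsker's inequality completes the proof.\qed

We shall use Bernstein's inequality for Gaussian quadratic forms. For $\Omega\in\cU$, a fixed matrix $W$ and $x>0$,
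\begin{equation}\label{bern}
\pr\Big\{|\langle W,\Sigma_n-\Sigma\rangle|>C\Big(\|W\|_F\sqrt{x/n}+\|W\|_2\,x/n\Big)\Big\}\le2e^{-x}.
\end{equation}

\noindent{\bf Proof of Theorem \ref{upper}.}
Theorem 6 of Cai, Liu and Luo (2011) is deterministic. It states that if $\|\Omega\|_{L_1}\le M$ and $\lambda\ge M|\Sigma_n-\Sigma|_\infty$, then each entry of the CLIME estimator is within $t=4M\lambda$ of the truth. By (\ref{bern}) and a union bound, the condition on $\lambda$ holds with probability at least $1-1/p$.

On that event, thresholding at $2t$ sets to zero every entry with $|\omega_{ij}|<t$, and leaves an error of at most $3t$ in the others. So $|\tilde\omega_{ij}-\omega_{ij}|\le3\min(|\omega_{ij}|,t)$. The spectral norm of a matrix is at most that of any nonnegative matrix that bounds its entries in magnitude. Since $t\le C\lambda_n$, the diagonal contributes at most $C\lambda_n$ and the rest at most $C\rho(A)$.\qed

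\noindent{\bf Proof of Theorem \ref{pc}.}
We may assume $\rho_\delta(A)>0$. Let $B$ attain $\rho_\delta(A)$, number its nonzero rows $1,\dots,k$, and take $d\le k$. Then
\begin{equation}\label{small}
\|B\|_2\le\|B\|_{L_1}\le d\lambda_n\le n^{-\delta/2}\sqrt{\log p}.
\end{equation}
Fix $T=T(\delta)$ so large that $\sqrt{np}\,\|B\|_2^{2T-2}\to0$.

Let $m=\lfloor kn^\delta\rfloor$ and $N=km$. By (\ref{local}), $N\le p$ and $dm\le n$. Also $n^\delta\le N\le n^3$ and $k^2\le2Nn^{-\delta}$. Hence $k\le N^{1/2-\delta/7}$ for large $n$, and both $n$ and $p$ are polynomial in $N$. Let $q=p^{-\epsilon}$, where $\log2/\log p\le\epsilon\le1$ is chosen at the end. We construct a test for the partite problem with $k$ parts of size $m$ and density $q$.

\emph{Step 1. Gaussian edge variables.} Let $\varphi$ be the standard normal density, and put
\[
\mu=\frac\epsilon6\sqrt{\log p},\qquad L(x)=e^{\mu x-\mu^2/2},\qquad h=\min(qL,1).
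\]
Write $\int\varphi h=q(1-\eta)$. Then $\eta=\int\varphi\,(L-1/q)_+$ is at most the probability that $L>1/q$ under $N(\mu,1)$. Under that law $\log L$ is $N(\mu^2/2,\mu^2)$. Since $\mu^2\le\epsilon\log p$,
\[
\eta\le\exp\Big\{-\frac{(\epsilon\log p)^2}{8\mu^2}\Big\}\le p^{-4}.
\]
For each pair of vertices, independently draw $\xi_{uv}$ from the density proportional to $\varphi h$ if the edge is present, and from the density proportional to $\varphi(1-h)$ if it is absent. Rejection sampling from $\varphi$ has acceptance probability at least $1/(2p)$, so $p^2$ trials succeed except with probability $e^{-p/2}$.

For a pair inside the clique, the law of $\xi_{uv}$ is within $\eta$ of $N(\mu,1)$ in total variation. For any other pair it would be exactly $N(0,1)$ if the edge probability were $q(1-\eta)$, and so it is within $\eta$ of $N(0,1)$. Let $Q$ be the vertex set of the clique, with $Q=\emptyset$ under the null hypothesis. Given $Q$, the joint law of the $\xi_{uv}$ is within $o(1)$ of that of independent $N(\mu I\{u,v\in Q\},1)$ variables.

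\emph{Step 2. Imposing the pattern.} Identify the vertices with the first $N$ variables. For $v$ in part $j$, let $S_v$ be the union of the parts $i$ with $b_{ij}>0$, so that $|S_v|\le dm\le n$. Put $S_v=\emptyset$ for $v>N$. For each unordered pair with $u\in S_v$, where $u$ is in part $i$ and $v$ is in part $j$, set
\[
Y_{uv}=\sigma\big(w\,\xi_{uv}+\sqrt{1-w^2}\,g_{uv}\big),\qquad w=b_{ij}/\lambda_n\in[0,1].
\]
Here $\sigma$ is as in (\ref{noisy}) and the $g_{uv}$ are fresh standard normal variables. Up to $o(1)$ in total variation, these observations follow the model (\ref{noisy}) with
\[
f_{uv}=c_1\epsilon\,b_{ij}\,I\{u,v\in Q\},\qquad c_1=\frac1{6\sqrt{24T}}.
\]
Under the null hypothesis $F=0$. Under the alternative $Q$ has exactly one vertex in each part, so $F$ is a relabelling of $c_1\epsilon B$. By (\ref{small}), in both cases $I-F\in\cU(A)$ for large $n$.

\emph{Step 3. The test.} Apply the procedure of Section 2 and compute $\hat\Omega$ from its output. Declare that a clique is present if $\|\hat\Omega-I\|_2\ge c_1\epsilon\|B\|_2/2$. This takes time polynomial in $N$. By Theorem \ref{sim}, each of the two error probabilities is at most
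\[
\sup_{\Omega\in\cU(A)}\pr\big(\|\hat\Omega-\Omega\|_2\ge c_1\epsilon\,\rho_\delta(A)/2\big)+o(1).
\]
For (i) take $\epsilon=\log2/\log p$, so that $q=1/2$. For (ii) take $\epsilon=\max(2\epsilon_n/c_1,\log2/\log p)$, so that $\log(1/q)=o(\log N)$. In each case the hypothesis implies that the supremum has lower limit at least $1/2$.\qed

\noindent{\bf Proof of Corollary \ref{band}.}
Let $k=\lfloor\lambda_n^{-1/(\alpha+1)}\rfloor\le n^{1/(2\alpha+2)}$. Let $B$ equal $\lambda_n$ on all off-diagonal pairs of the first $k$ variables, and zero elsewhere. Its row sums are at most $k\lambda_n\le k^{-\alpha}$, and it vanishes when $|i-j|\ge k$. Hence $I-tB\in\cU_o(\alpha)$ for $0\le t\le1/2$. Moreover
\[
\|B\|_2=(k-1)\lambda_n\ge c(\log p/n)^{\alpha/(2\alpha+2)}
\]
for large $n$. The preceding proof applies to this $B$, after decreasing $\delta$ if necessary, and it uses only relabellings of the matrices $I-tB$.

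To start from the ordinary planted clique problem instead, take $N=n$ vertices and clique size $k$. In Step 2, let $S_v$ consist of all the other vertices and let $w=1$. Then $F$ is again zero or a relabelling of $c_1\epsilon B$, and the rest is unchanged. Finally, if an estimator commutes with relabelling, its loss has the same distribution at all relabellings of $\Omega$.\qed

\noindent{\bf Proof of Theorem \ref{stat}.}
Let $\cN$ be a norm on $p\times p$ matrices that is invariant under left and right multiplication by signed permutation matrices. By Birkhoff's theorem, a matrix whose absolute row and column sums are at most one is a convex combination of signed permutation matrices. So multiplication by a member of $\cU$ increases $\cN$ by a factor of at most $M$. Let $\hat\Omega$ minimize $\cN(\Sigma_n-\Omega'^{-1})$ over $\Omega'$ in the parameter space, and put $R=\hat\Omega-\Omega$. Since $R=\Omega(\Sigma-\hat\Omega^{-1})\hat\Omega$,
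\begin{equation}\label{birk}
\cN(R)\le2M^2\,\cN(\Sigma_n-\Sigma).
\end{equation}

(i). Consider the matrices
\[
W=(ab)^{-1/2}P_1(E\circ1_J1_{J'}^T)P_2,\qquad a=|J|\le b=|J'|\le2da,
\]
where $E$ is the adjacency matrix of a union of two relabelled copies of the graph of $A$, and $P_1,P_2$ are signed permutation matrices. Let $\cN(Z)$ be the maximum of $|Z|_\infty$ and all the $|\langle W,Z\rangle|$.

Such a $W$ is determined by a position, a sign and two labels for each of its $a+b$ rows and columns. There are thus at most $(2p^3)^{2b}$ of them for given $a$ and $b$. They satisfy $\|W\|_F^2\le2d/b$ and $\|W\|_2\le2d/\sqrt{ab}\le(2d)^{3/2}/b$. By (\ref{bern}) with $x=Cb\log p$, with probability at least $1-1/p$,
\[
\cN(\Sigma_n-\Sigma)\le C(\sqrt d\,\lambda_n+d^{3/2}\lambda_n^2)\le C\sqrt d\,\lambda_n .
\]

The off-diagonal part of $R$ is supported on one of the graphs $E$. For disjoint sets with $|J|\le|J'|$ it follows that $|1_J^TR\,1_{J'}|\le\cN(R)\sqrt{|J||J'|}$. If $|J'|>2d|J|$, this is seen by first shrinking $J'$ to size $2d|J|$ while keeping all neighbors of $J$.

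Lemma 3.3 of Bilu and Linial (2006) gives the following. Suppose that $R$ is symmetric, $\|R\|_{L_1}\le L$, the diagonal entries of $R$ are at most $t\le L$ in magnitude, and $|1_J^TR\,1_{J'}|\le t\sqrt{|J||J'|}$ for all disjoint $J,J'$. Then $\|R\|_2\le Ct\{1+\log(L/t)\}$. By (\ref{birk}) we may take $t=C\sqrt d\,\lambda_n$ and $L=\max(2M,t)$, which proves (i).

(ii). Let $k=\lceil(n/\log p)^{1/(2\alpha+1)}\rceil$, and let $\cN(Z)$ be the largest spectral norm of a submatrix of $Z$ with at most $k$ rows and $k$ columns. Applying (\ref{bern}) to $W=uv^T$, with $u$ and $v$ in $1/4$-nets of the unit spheres on each support of size $k$, gives $\cN(\Sigma_n-\Sigma)\le C\sqrt k\,\lambda_n$ with probability at least $1-1/p$.

Let $E_1$ be the zero-one block tridiagonal matrix with blocks of size $k$, in an ordering for which $\Omega$ is bandable. Define $E_2$ in the same way from $\hat\Omega$. For any $Z$ we have $\cN(Z\circ E_i)\le\|Z\circ E_i\|_2\le3\cN(Z)$. Therefore
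\[
\|R\circ(E_1+E_2-E_1\circ E_2)\|_2\le15\,\cN(R).
\]
The rest of $R$ is symmetric and lies outside both bands, so its spectral norm is at most $2Mk^{-\alpha}$. Now (\ref{birk}) and the choice of $k$ give (ii).\qed

The proof of Theorem \ref{ld} rests on a bound for joint cumulants. With $B$ as in (\ref{prior}), put $r=\|B\|_2$ and $H=\sum_{l\ge1}B^l$. Since $\|B\|_{L_1}\le\theta/2$ and $|B|_\infty\le\theta/(2\sqrt n)$, the symmetric nonnegative matrices $B$ and $H$ satisfy
\begin{equation}\label{H}
\|H\|_{L_1}\le\theta,\qquad|H|_\infty\le\theta/\sqrt n,\qquad\sum_{ij}B_{ij}\le pr .
\end{equation}
We have $\Sigma=I+\Gamma$, where $\Gamma_{uv}=\gamma_u\gamma_vH_{\pi(u)\pi(v)}$.

\begin{lemma}\label{cum}
Let $m\ge1$, and let $e_0,\dots,e_m$ be ordered pairs of indices with $e_0$ off the diagonal. Suppose that they involve $v\le p/2$ distinct indices. For an absolute constant $C$, the joint cumulant satisfies
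\[
|\kappa(\Delta_{e_0},\Gamma_{e_1},\dots,\Gamma_{e_m})|\le(2m)^{Cm}\,r\,\theta^m\,p^{1-v}\,n^{-(m+2-v)/2}.
\]
\end{lemma}

\noindent{\bf Proof.}
Regard the pairs as the edges of a multigraph with $v\le2m+2$ vertices and $\nu\le m+1$ connected components. For a partition $\tau$ of a finite set, put $w(\tau)=(-1)^{|\tau|-1}(|\tau|-1)!$. Let $\hat1$ denote the partition with one block.

\emph{Step 1. A coupling.} Take $m+1$ independent replicas, indexed by $0,\dots,m$. In each replica give every vertex an independent uniform sign and an independent uniform ordered list of $v$ distinct elements of $\{1,\dots,p\}$. A position in one of these lists is called a slot.

Let $\tau$ be a partition of the set of components. In each replica, visit the vertices in increasing order. Label each vertex by the first entry of its list that has not been given to an earlier vertex in the same block of $\tau$. The labels within a block form a uniform injection. Different blocks and different replicas are independent.

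Let $Z_i^a(\tau)$ be the $i$th argument of the cumulant, computed from the signs and labels of replica $a$. Define
\[
\Psi(\tau)=\sum_{\mathcal P}w(\mathcal P)\prod_{S\in\mathcal P}\ \prod_{i\in S}Z_i^{\min S}(\tau),
\]
where $\mathcal P$ runs over the partitions of $\{0,\dots,m\}$. By the formula for cumulants in terms of moments, $\ep\Psi(\tau)$ is the joint cumulant under the labelling associated with $\tau$. For $\tau=\hat1$ it is the required cumulant $\kappa$. For every other $\tau$ it is zero, since the arguments split into independent groups. Hence
\begin{equation}\label{mob}
\kappa=\ep\sum_\tau w(\tau)\Psi(\tau).
\end{equation}

\emph{Step 2. Cancellation.} Link two components if a slot of one holds the same entry as a slot of the other. Let $\tau_0$ be the random partition generated by these links. Vertices in different blocks of $\tau_0$ never compete for a label. So $\Psi(\tau)$ depends on $\tau$ only through the common refinement $\tau\wedge\tau_0$.

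By M\"obius inversion, any function of $\tau\wedge\tau_0$ is a linear combination of the indicators $I\{\tau'\text{ refines }\tau\}$, with $\tau'$ refining $\tau_0$. As $w(\tau)$ is the M\"obius function from $\tau$ to $\hat1$, its sum over the coarsenings of $\tau'$ is zero unless $\tau'=\hat1$. It follows that the sum in (\ref{mob}) vanishes whenever $\tau_0\ne\hat1$. The total weight of the pairs $(\tau,\mathcal P)$ is at most $(2m)^{Cm}$, and so
\begin{equation}\label{conn}
|\kappa|\le(2m)^{Cm}\max_{\tau,\mathcal P}\ \ep\Big[I\{\tau_0=\hat1\}\prod_{S\in\mathcal P}\prod_{i\in S}|Z_i^{\min S}(\tau)|\Big].
\end{equation}

\emph{Step 3. Summation along a tree.} If $\tau_0=\hat1$, there are $\nu-1$ pairs of slots with equal entries that join the components into a tree. Take a union bound over these pairs, and over the slots that supply the labels of the endpoints of the $m+1$ edges. There are $(m+1)v^2$ slots, so there are at most $(2m)^{Cm}$ choices. For each choice, discard all constraints other than the $\nu-1$ equalities. We are left with the expectation of a nonnegative product of one entry of $B$, $m$ entries of $H$ and $\nu-1$ indicators of equality. It involves at most $4m+2$ fixed slots. Given any other slots, a slot takes a specified value with probability at most $1/(p-v)\le2/p$. At the cost of a factor $2^{4m+2}$, we may thus treat these slots as independent and uniform.

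Choose a spanning forest of the multigraph that contains $e_0$. It has $v-\nu$ edges. Bound each of the other $m+1-v+\nu$ entries of $H$ by $\theta/\sqrt n$. The forest edges and the equalities together form a tree on the vertices. They therefore form a forest on the slots, since a cycle of slots would project to a closed walk with distinct edges in that tree. Integrate out the leaves of this forest one at a time, keeping $e_0$ to the end. By (\ref{H}), each entry of $H$ contributes at most $\theta/p$, each equality contributes $1/p$, and the entry of $B$ contributes at most $r/p$. The product of these bounds is
\[
r\,\theta^m\,p^{1-v}\,n^{-(m+1-v+\nu)/2}.
\]
Since $\nu\ge1$, the lemma follows from (\ref{conn}).\qed

\noindent{\bf Proof of Theorem \ref{ld} (i).}
We use Theorem 2.2 of Schramm and Wein (2022). Let $x$ be a scalar and $S$ a vector, both with finite moments, and let $Z$ be a standard Gaussian vector independent of $(x,S)$. Then every polynomial $f$ of degree at most $D$ satisfies
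\begin{equation}\label{sw}
\{\ep\,xf(S+Z)\}^2\le\ep f(S+Z)^2\ \sum_{j=0}^D\frac1{j!}\sum_{i_1,\dots,i_j}\kappa(x,S_{i_1},\dots,S_{i_j})^2 .
\end{equation}
It is immaterial whether $x$ is a function of $S$, since replacing $x$ by $\ep(x\mid S)$ changes neither side.

As $\lambda_{\min}(\Sigma)\ge2/3$, we can write $\sqrt2X_s=S_s+Z_s$. Here the $Z_s$ are standard Gaussian, and given $\Omega$ the $S_s$ are independent $N_p(0,I+2\Gamma)$. Take $x=\Delta_{e_0}$ with $e_0$ off the diagonal. The term $j=0$ in (\ref{sw}) is zero because of the random signs.

Given $\Omega$, the variable $x$ is constant and $S$ is centered Gaussian. By the law of total cumulance (Brillinger, 1969), the cumulant $\kappa(x,S_{s_1u_1},\dots,S_{s_ju_j})$ is zero for odd $j$. For $j=2m$ it is a sum over the $(2m-1)!!$ pairings of $1,\dots,2m$. A pairing contributes only if the sample indices $s$ agree within each pair. It then contributes $2^m\kappa(x,\Gamma_{e_1},\dots,\Gamma_{e_m})$, where $e_1,\dots,e_m$ are the corresponding pairs of variable indices.

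Apply the Cauchy--Schwarz inequality to the sum over pairings, and use $\{(2m-1)!!\}^2\le(2m)!$. Then apply (\ref{sw}) to each entry of $W$, and the Cauchy--Schwarz inequality to the sum over $e_0$. This gives
\[
(\ep\langle W,\Delta\rangle)^2\le\ep\|W\|_F^2\sum_{1\le m\le D/2}(4n)^m\sum_{e_0,\dots,e_m}\kappa(\Delta_{e_0},\Gamma_{e_1},\dots,\Gamma_{e_m})^2 .
\]
At most $p^vv^{2m+2}$ tuples $(e_0,\dots,e_m)$ involve exactly $v$ indices, and $2\le v\le2m+2\le p/2$. By Lemma \ref{cum} and $n\le p$, the $m$th term is at most
\[
\sum_{v=2}^{2m+2}4^mv^{2m+2}(2m)^{2Cm}\,r^2\theta^{2m}\Big(\frac np\Big)^{v-2}\le r^2(D^{C_1}\theta^2)^m
\]
for an absolute constant $C_1$. Let $C_*=(C_1+1)/2$. If $\theta\le D^{-C_*}$, then $D^{C_1}\theta^2\le1/2$, and the sum over $m$ is at most $2r^2D^{C_1}\theta^2\le r^2D^{2C_*}\theta^2$.\qed

\noindent{\bf Proof of Theorem \ref{ld} (ii).}
We may assume that $\rho(A)>0$, and that $\hat\Omega$ is symmetric, since averaging it with its transpose increases neither the loss nor the degree. Use the prior (\ref{prior}) with $\theta=(D\ell)^{-C_*}/2$. It suffices to show that the supremum in the theorem exceeds $r/(30\ell)$. Suppose that it does not.

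Put $\hat\Delta=I-\hat\Omega$ and $R=\hat\Delta-\Delta$. For a random symmetric matrix $Z$ and an even integer $s$, let $[Z]_s=(\ep\tr Z^s)^{1/s}$, which is a norm. For $s=\ell+1$ and $s=2\ell$,
\[
[R]_s\le p^{1/s}\frac r{30\ell}\le\frac r{10\ell}\le\frac{[\Delta]_s}{10\ell}.
\]
The matrix $W=\hat\Delta^\ell$ has degree at most $D\ell$. H\"older's inequality and the triangle inequality give
\[
\ep\langle W,\Delta\rangle\ge[\hat\Delta]_{\ell+1}^\ell\big([\hat\Delta]_{\ell+1}-[R]_{\ell+1}\big)\ge0.7\tr B^{\ell+1},
\qquad
\ep\|W\|_F^2=[\hat\Delta]_{2\ell}^{2\ell}\le e^{0.2}\tr B^{2\ell}.
\]
The eigenvalues of $B/r$ lie in $[-1,1]$ and one of them equals one. So $\tr(B/r)^{\ell+1}\ge\tr(B/r)^{2\ell}\ge1$, which implies $\tr B^{\ell+1}\ge r(\tr B^{2\ell})^{1/2}$. Therefore
\[
\ep\langle W,\Delta\rangle\ge0.7e^{-0.1}\,r\,(\ep\|W\|_F^2)^{1/2}>\frac r2\,(\ep\|W\|_F^2)^{1/2}.
\]
This contradicts part (i), applied with degree $D\ell$.\qed

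\end{document}
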